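\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Finite-Time Analysis of Decentralized\\ Single-Timescale Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Li showed that decentralized single-timescale Actor-Critic (AC), run on one Markovian trajectory with linear approximation and periodic consensus, finds an approximate stationary point from $\tilde\cO(\varepsilon^{-2})$ samples. Their argument rests on the smoothness of the optimal critic and on comparisons with auxiliary Markov chains. We give a short, self-contained proof that uses neither. One energy estimate shows that the algorithm stays close to a \emph{shadow trajectory} driven by mean updates. The shadow critics take implicit steps, so they never need to be projected. The theorem then follows from three linear inequalities, under the original assumptions and without the factor $\log^2K$ in the rate. One correction to the original statement is necessary: the bias term that appears in the gradient bound must also appear in the critic bound. We prove this with an eight-state counterexample.
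\end{abstract}

\section{Introduction}

In decentralized multi-agent reinforcement learning \citep{zhang2018}, agents with private rewards maximize their mean return while communicating only with their neighbors. An AC method for this problem is called \emph{single-timescale} if it alternates between actor and critic updates with proportional step sizes. The main theorem of \citet[Theorem~1]{luo2023} concerns such a method with Markovian sampling, local projections, and a consensus period of up to $\cO(K^{1/4})$, where $K$ is the number of iterations. It bounds the averaged squared policy gradient by $\cO(\log^2K/\sqrt K)$ plus a bias term. The purpose of this paper is to prove that theorem simply.

\textbf{Related works and motivations.}
The difficulty is that the critic follows a target $\omega^*(\theta_k)$ that moves with the noise of the actor. The usual remedy is a second-order expansion of $\omega^*$, which requires $\nabla\omega^*$ to be Lipschitz. \citet{shen2022} assume this property. \citet{chen2021} and \citet{chenzhao2023} derive it from an assumed smoothness of the stationary distribution, which \citet{luo2023} verify for finite state spaces. \citet{olshevsky2023} treat one agent with i.i.d.\ samples by a nonlinear small-gain theorem. \citet{huang2024} and \citet{chandak2025} avoid smoothness of the target in abstract stochastic approximation. Both work with martingale noise and have no projection or network, and their slow mean update is an exact gradient or a contraction.

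Markovian sampling adds a second layer. It is usually handled by freezing the policy over a mixing window, separately for each error term \citep{luo2023,chenzhao2023,wang2026}. The network adds a third, since local projections do not commute with averaging over agents. (The critic descent lemma of \citet{luo2023} exchanges these two operations, so that step needs another argument.) This leads to our question:

\emph{Can the moving target, the Markovian noise and the local projections be handled by one estimate?}

\textbf{Main contributions.} We show that they can.
\begin{itemize}
\item We prove the gradient bound of \citet{luo2023} for the same algorithm, assumptions, projection radii and consensus periods, with rate $\cO(1/\sqrt K)$ (Theorem~\ref{thm:main}). We never differentiate the optimal critic or the stationary distribution, and we use no mixing window, auxiliary chain or joint Lyapunov function for the objective and the critic. Beyond elementary calculus and linear algebra, the only result quoted is the policy gradient theorem.
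\item We obtain the same rate for the critics and reward estimators, up to a bias term. \citet{luo2023} state the critic bound without this term. That version is false for every fixed ratio of step sizes (Theorem~\ref{thm:lower}), so we prove the corrected one.
\end{itemize}

\textbf{Discussion on the closest works.}
Several ingredients are borrowed. The shadow actor is the auxiliary iterate of \citet{chandak2025}, which builds on the averaged noise of \citet{bravo2024}. The treatment of Markovian noise by a Poisson equation is classical \citep{benveniste1990,karimi2019}, and we solve the equation with the matrix of \citet{kemeny1981}. Keeping the squared mean update in the ascent inequality follows \citet{chen2021} and \citet{luo2023}. Closing a loop between time-averaged errors follows \citet{olshevsky2023} and \citet{chenzhao2023}, whose single-agent critic bounds do contain a bias term. The consensus and bias estimates are standard. Implicit steps are known to stabilize TD learning \citep{kim2025}; here they occur only in the analysis.

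What we add is the implicit shadow of the networked critics, which removes the projections, and a joint estimate for the two shadows, after which the loop is linear. We also add the counterexample.

\section{Preliminary}

\subsection{Markov decision process}
There are $N$ agents, a finite state space $\cS$, a finite joint action space $\cA=\cA^1\times\dots\times\cA^N$, a kernel $\cP(s'|s,a)$, an initial law $\mu_0$ and a discount factor $\gamma\in[0,1)$. Agent $i$ has reward $r^i(s,a)$ and policy $\pi_{\theta^i}(a^i|s)$. Put $\theta=(\theta^1,\dots,\theta^N)$, $\pi_\theta=\prod_i\pi_{\theta^i}$ and $\bar r=\frac1N\sum_ir^i$. The value function and the objective are
\[
V_\theta(s)=\EE\Big[\sum_{t\ge0}\gamma^t\bar r(s_t,a_t)\,\Big|\,s_0=s,\pi_\theta\Big],\qquad J(\theta)=\mu_0^TV_\theta .
\]
Let $P_\theta$ be the state transition matrix under $\pi_\theta$ and $\mu_\theta$ its stationary law. We write $\EE_\theta$ for the expectation over a transition $\xi=(s,a,s')$ with $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\cP(\cdot|s,a)$. Unmarked norms are Euclidean or Frobenius.

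\subsection{Policy gradient theorem}
Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, with blocks $\psi_{\theta^i}(s,a^i)$. Let $d_\theta^T=(1-\gamma)\mu_0^T(I-\gamma P_\theta)^{-1}$ and $\delta_\theta(\xi)=\bar r(s,a)+\gamma V_\theta(s')-V_\theta(s)$. For the normalized objective $F:=(1-\gamma)J$, the theorem of \citet{sutton2000} states that
\begin{equation}\label{eq:pg}
\nabla F(\theta)=\EE_{s\sim d_\theta,\;a\sim\pi_\theta,\;s'\sim\cP}\big[\delta_\theta(\xi)\psi_\theta(s,a)\big].
\end{equation}

\section{Algorithm}

We recall Algorithm~1 of \citet{luo2023}. Given features $\phi(s)$ and $\varphi(s,a)$, agent $i$ keeps a critic $\omega^i$ and a reward estimator $\lambda^i$. We stack them as $x^i=(\omega^i,\lambda^i)$ and let $X$ be the matrix with rows $x^i$. The step sizes of the actor, critic and reward estimator are $\alpha$, $\beta=c_1\alpha$ and $\eta=c_2\alpha$. Define $g(\xi,X)$ row by row, and $h(\xi,\theta,X)$ block by block, through
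\begin{align*}
g^i&=\Big(c_1\big[r^i(s,a)+(\gamma\phi(s')-\phi(s))^T\omega^i\big]\phi(s),\;\; c_2\big[r^i(s,a)-\varphi(s,a)^T\lambda^i\big]\varphi(s,a)\Big),\\
h^i&=\hat\delta(\xi,x^i)\,\psi_{\theta^i}(s,a^i),\qquad\text{where}\quad \hat\delta(\xi,x)=\varphi(s,a)^T\lambda+(\gamma\phi(s')-\phi(s))^T\omega .
\end{align*}
Let $\cB=\{\|\omega\|\le R_\omega\}\times\{\|\lambda\|\le R_\lambda\}$, and let $\Pi$ project every row onto $\cB$. Given a communication matrix $W$ and a period $K_c$, set $W_k=W$ if $K_c$ divides $k$, and $W_k=I$ otherwise.

\medskip\noindent\textbf{Algorithm 1.} Fix any $\theta_0$ and $X_0$. For $k=0,\dots,K-1$, draw $a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim\cP(\cdot|s_k,a_k)$, put $\xi_k=(s_k,a_k,s_{k+1})$, and update
\begin{equation}\label{eq:alg}
X_{k+1}=\Pi\big(W_kX_k+\alpha\, g(\xi_k,X_k)\big),\qquad \theta_{k+1}=\theta_k+\alpha\, h(\xi_k,\theta_k,X_{k+1}).
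\end{equation}

\section{Main results}

\subsection{Assumptions}
We work under the five assumptions of \citet{luo2023}.

\begin{assumption}[boundedness]\label{as:1}
For all $i,s,a$, we have $|r^i(s,a)|\le r_{\max}$, $\|\phi(s)\|\le1$ and $\|\varphi(s,a)\|\le1$.
\end{assumption}

\begin{assumption}[exploration]\label{as:2}
Let $A_{\theta,\phi}=\EE_\theta[\phi(s)(\gamma\phi(s')-\phi(s))^T]$ and $A_{\theta,\varphi}=-\EE_\theta[\varphi(s,a)\varphi(s,a)^T]$. There are $\lambda_\phi,\lambda_\varphi>0$ with $\omega^TA_{\theta,\phi}\,\omega\le-\lambda_\phi\|\omega\|^2$ and $\lambda^TA_{\theta,\varphi}\lambda\le-\lambda_\varphi\|\lambda\|^2$ for all $\theta,\omega,\lambda$.
\end{assumption}

\begin{assumption}[policy]\label{as:3}
For all $s,a$, both $\pi_\theta(a|s)$ and $\psi_\theta(s,a)$ are Lipschitz in $\theta$, and $\|\psi_\theta(s,a)\|\le C_\psi$ for a constant $C_\psi>0$.
\end{assumption}

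\begin{assumption}[mixing]\label{as:4}
There are $\kappa\ge1$ and $\rho\in(0,1)$ with $\frac12\|P_\theta^t(s,\cdot)-\mu_\theta\|_1\le\kappa\rho^t$ for all $\theta,s$ and $t\ge0$. We write $\tau=2\kappa/(1-\rho)$.
\end{assumption}

\begin{assumption}[network]\label{as:5}
The matrix $W$ is doubly stochastic (nonnegative, with unit row and column sums), and its second singular value $\|W-\frac1N\bone\bone^T\|_2$ is at most some $\nu\in(0,1)$.
\end{assumption}

As in that paper, the radii are $R_\omega=r_{\max}/\lambda_\phi$ and $R_\lambda=r_{\max}/\lambda_\varphi$; larger radii work too. The optimal critic and reward estimator $x^*(\theta)=(\omega^*(\theta),\lambda^*(\theta))$ are
\[
\omega^*(\theta)=-A_{\theta,\phi}^{-1}\EE_\theta[\bar r\,\phi(s)],\qquad \lambda^*(\theta)=-A_{\theta,\varphi}^{-1}\EE_\theta[\bar r\,\varphi(s,a)].
\]
Assumptions~\ref{as:1} and~\ref{as:2} give $x^*(\theta)\in\cB$. The map $x^*$ does not depend on the step sizes, and by Lemma~\ref{lem:regular} it has a Lipschitz constant $L>0$.

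The mean updates are $G(\theta,X)=\EE_\theta\, g(\xi,X)$ and $H(\theta,X)=\EE_\theta\, h(\xi,\theta,X)$. When all rows of $X$ equal $x$, we write $H(\theta,x)=\EE_\theta[\hat\delta(\xi,x)\psi_\theta(s,a)]$.

\subsection{Sample complexity for Algorithm 1}
The bias of the actor under an optimal critic is
\[
\varepsilon_b:=\sup_\theta\|H(\theta,x^*(\theta))-\nabla F(\theta)\|^2 .
\]
It is controlled by the approximation error and the sampling mismatch,
\begin{align*}
\varepsilon_{app}&:=\sup_{\theta,a}\EE_{s\sim\mu_\theta}\big[|V_\theta(s)-\phi(s)^T\omega^*(\theta)|^2+|\bar r(s,a)-\varphi(s,a)^T\lambda^*(\theta)|^2\big],\\
\varepsilon_{sp}&:=r_{\max}^2C_\psi^2(1-\gamma)^2 .
\end{align*}
Here $\varepsilon_{app}$ is the quantity of \citet{luo2023}, and $\varepsilon_{sp}$ is at most theirs.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:5} hold. Fix $\bar\alpha,c_0>0$ and run Algorithm~1 with $\alpha=\bar\alpha/\sqrt K$, $K_c\le c_0K^{1/4}$, and ratios $c_1,c_2$ such that
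\begin{equation}\label{eq:ratio}
m:=\min\{c_1\lambda_\phi,\;c_2\lambda_\varphi\}\ge6C_\psi L .
\end{equation}
Then, for a constant $C$ independent of $K$,
\begin{align}
\frac1K\sum_{k=1}^K\sum_{i=1}^N\EE\|x_k^i-x^*(\theta_k)\|^2&\le\frac C{\sqrt K}+\frac{8NL^2}{m^2}\,\varepsilon_b,\label{eq:critic}\\
\frac{(1-\gamma)^2}K\sum_{k=1}^K\sum_{i=1}^N\EE\|\nabla_{\theta^i}J(\theta_k)\|^2&\le\frac C{\sqrt K}+8\,\varepsilon_b.\label{eq:actor}
\end{align}
Moreover, $\varepsilon_b\le C'(\varepsilon_{app}+\varepsilon_{sp})$, where $C'$ depends only on $C_\psi$, $|\cA|$ and $\tau$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Inequality (\ref{eq:actor}) is the gradient bound of \citet{luo2023} without the logarithms, so $\cO(\varepsilon^{-2})$ samples give accuracy $\varepsilon$ up to the bias. We display the factor $(1-\gamma)^2$ so that the coefficient of $\varepsilon_{sp}$ hides no dependence on $\gamma$.

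The original theorem takes $c_1=C_9/(2\lambda_\phi)$ and $c_2=C_{10}/(2\lambda_\varphi)$ for constants chosen in its proof. They satisfy $C_9\ge4NL_\omega$ and $C_{10}\ge4NL_\lambda$, where $L_\omega,L_\lambda$ are unspecified Lipschitz constants of $\omega^*,\lambda^*$. With the admissible choice $L_\omega=L_\lambda=(1+3C_\psi)L$, these ratios satisfy (\ref{eq:ratio}).

\subsection{Necessity of the bias term for the critic}
The first inequality of \citet[Theorem~1]{luo2023} asserts that the averaged critic error is $\cO(\log^2K/\sqrt K)$ even when the bias is nonzero. Their appendix derives only the gradient bound, and the next result shows that the assertion fails.

\begin{theorem}\label{thm:lower}
For every $N\ge1$ and $\gamma\in(0,1)$, there is an instance with eight states that satisfies Assumptions~\ref{as:1}--\ref{as:5} and has the following property. For all fixed $\bar\alpha,c_1,c_2>0$, Algorithm~1 with $\alpha=\bar\alpha/\sqrt K$ and $x_0^1=\dots=x_0^N\in\cB$ satisfies, for every $i$,
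\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\EE\|\omega_k^i-\omega^*(\theta_k)\|^2\ge\Big(\frac{\gamma}{32(1+R_\omega)(1+c_1)}\Big)^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the example, the biased update drives the policy around a circle forever, and the critic lags behind. The example also shows that the order $m^{-2}$ in (\ref{eq:critic}) is sharp.

\subsection{Proof sketch}
We attach a shadow $(\vartheta_k,Y_k)$ to each run of the algorithm. It starts at $\vartheta_0=\theta_0$, with every row of $Y_0$ equal to $x^*(\theta_0)$, and follows
\begin{align}
Y_{k+1}&=W_kY_k+\alpha\,G(\theta_k,Y_{k+1}),\label{eq:Y}\\
\vartheta_{k+1}&=\vartheta_k+\alpha v_k,\qquad v_k:=H(\theta_k,X_k)+\theta_k-\vartheta_k.\label{eq:vartheta}
\end{align}
The step (\ref{eq:Y}) is implicit. This keeps the rows of $Y_k$ in $\cB$ without projection, so their average $\bar y_k$ obeys an exact linear recursion. The term $\theta_k-\vartheta_k$ in (\ref{eq:vartheta}) pulls the shadow actor toward the real one. We measure random sequences in the norm
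\[
\|Z\|_K:=\Big(\frac1K\sum_{k=0}^{K-1}\EE\|Z_k\|^2\Big)^{1/2}.
\]
The only probabilistic step, Lemma~\ref{lem:shadow}, shows that $\|X-Y\|_K+\|\theta-\vartheta\|_K=\cO(K^{-1/4})$.

The shadow target $x^*(\vartheta_k)$ moves by at most $\alpha L\|v_k\|$ per step, and $v_k$ is close to the mean update. This is why Lipschitz continuity of $x^*$ is enough. Put $e_k=\bar y_k-x^*(\vartheta_k)$ and $p_k=\nabla F(\vartheta_k)$. Up to errors $\cO(K^{-1/4})$, pathwise arguments give
\[
\|e\|_K\le\frac Lm\|v\|_K,\qquad \max\{\|p\|_K,\|v\|_K\}\le\|v-p\|_K,\qquad \|v-p\|_K\le3C_\psi\|e\|_K+\sqrt{\varepsilon_b}.
\]
By (\ref{eq:ratio}), the gain around this loop is at most $1/2$, and the theorem follows.

\section{Conclusion and future direction}
The convergence of decentralized single-timescale AC follows from one comparison with a shadow trajectory and three linear inequalities. Smoothness of the optimal critic and the logarithmic factors are unnecessary, whereas the bias term in the critic bound is necessary. We have not tracked the dependence of $C$ on $N$, $\gamma$ and the mixing constants, and we have not treated the noisy-reward and natural AC variants of \citet{luo2023}. Both are natural next steps for this method.

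\appendix

\section{Auxiliary lemmas}

The constant $C$ may change from line to line. It depends on the problem data, $X_0$, $\bar\alpha$, $c_0$ and an upper bound on $c_1,c_2$, but not on $K$ or the sample path. We assume $\alpha\le1$. This excludes only $K<\bar\alpha^2$, where Theorem~\ref{thm:main} holds because its left-hand sides are bounded.

Call a map \emph{regular} if it is bounded and Lipschitz. Sums and products of regular maps are regular. A bounded inverse of a regular matrix is regular, because $M^{-1}-\tilde M^{-1}=M^{-1}(\tilde M-M)\tilde M^{-1}$.

\begin{lemma}[Lipschitz continuity]\label{lem:regular}
Let $M_\theta=I-P_\theta+\bone\mu_0^T$. Then $M_\theta^{-1}$, $\mu_\theta$, $x^*(\theta)$ and $\nabla F(\theta)$ are regular in $\theta$, and $G,H$ are regular when $X$ ranges over a bounded set. For $f\in\RR^\cS$, the vector $u=M_\theta^{-1}f$ satisfies
\begin{equation}\label{eq:poisson}
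u-P_\theta u=f-(\mu_\theta^Tf)\bone .
\end{equation}
\end{lemma}

\begin{proof}
Take any $u$ and put $f=M_\theta u$. Since $\mu_\theta^TM_\theta=\mu_0^T$, we have $\mu_0^Tu=\mu_\theta^Tf$, which gives (\ref{eq:poisson}). Multiply (\ref{eq:poisson}) by $P_\theta^t$ and sum over $t\ge0$. Assumption~\ref{as:4} yields $\|u-(\mu_\theta^Tu)\bone\|_\infty\le\tau\|f\|_\infty$. As $|\mu_0^Tu|\le\|f\|_\infty$, it follows that $\|u\|_\infty\le(1+2\tau)\|f\|_\infty$.

So $M_\theta^{-1}$ exists and is bounded. Since $P_\theta$ is regular, so are $M_\theta^{-1}$ and $\mu_\theta^T=\mu_0^TM_\theta^{-1}$. Hence $\EE_\theta$ preserves regularity, which covers $G$, $H$, $A_{\theta,\phi}$ and $A_{\theta,\varphi}$. The last two matrices and $I-\gamma P_\theta$ have bounded inverses. Therefore $x^*$, $V_\theta$ and $d_\theta$ are regular, and by (\ref{eq:pg}) so is $\nabla F$.
\end{proof}

Let $\cF_k$ be the $\sigma$-field generated by $s_0,a_0,\dots,s_k$.

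\begin{lemma}[averaging]\label{lem:avg}
Let $z_k$ be $\cF_k$-measurable tuples with first component $\theta_k$. For each $\xi$, let $f(\xi,\cdot)$ be a regular real function on a set containing all values of the $z_k$. For $z=(\theta,\dots)$, put $\bar f(z)=\EE_\theta f(\xi,z)$. Then
\[
\Big|\sum_{k<K}\EE\big[f(\xi_k,z_k)-\bar f(z_k)\big]\Big|\le C\Big(1+\sum_{k<K}\EE\|z_{k+1}-z_k\|\Big),
\]
where $C$ also depends on the bound and Lipschitz constant of $f$.
\end{lemma}

\begin{proof}
Put $f_k(s)=\sum_{a,s'}\pi_{\theta_k}(a|s)\cP(s'|s,a)f((s,a,s'),z_k)$ and $u_k=M_{\theta_k}^{-1}f_k$. By (\ref{eq:poisson}),
\[
\EE[f(\xi_k,z_k)\,|\,\cF_k]-\bar f(z_k)=f_k(s_k)-\mu_{\theta_k}^Tf_k=u_k(s_k)-\EE[u_k(s_{k+1})\,|\,\cF_k].
\]
The sum in the lemma therefore equals $\EE\big[u_0(s_0)-u_K(s_K)+\sum_{k<K}(u_{k+1}-u_k)(s_{k+1})\big]$. By Lemma~\ref{lem:regular}, $u_k$ is a fixed regular function of $z_k$, and the bound follows.
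\end{proof}

\section{Supporting lemmas}

Write $D_k=X_k-Y_k$, $U_k=\theta_k-\vartheta_k$ and $Q=I-\frac1N\bone\bone^T$. By (\ref{eq:alg}) and (\ref{eq:vartheta}),
\begin{equation}\label{eq:U}
U_{k+1}=(1-\alpha)U_k+\alpha\big(h(\xi_k,\theta_k,X_{k+1})-H(\theta_k,X_k)\big),\qquad U_0=0 .
\end{equation}
The projection keeps $X_k$ bounded, so $U_k$ and $v_k$ are bounded as well. Row $i$ of $G(\theta,X)$ is $A_\theta x^i+b_\theta^i$, where
\[
A_\theta=\mathrm{diag}(c_1A_{\theta,\phi},\,c_2A_{\theta,\varphi}),\qquad b_\theta^i=\big(c_1\EE_\theta[r^i\phi(s)],\,c_2\EE_\theta[r^i\varphi(s,a)]\big),\qquad \frac1N\sum_ib_\theta^i=-A_\theta x^*(\theta).
\]
Assumption~\ref{as:2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mono}
x^TA_\theta x\le-m\|x\|^2,\qquad \|(I-\alpha A_\theta)x\|\ge(1+m\alpha)\|x\| .
\end{equation}
In particular, (\ref{eq:Y}) determines $Y_{k+1}$ uniquely.

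\subsection{Consensus error}

\begin{lemma}[invariance and consensus]\label{lem:cons}
All rows of every $Y_k$ lie in $\cB$. For both $Z=X$ and $Z=Y$,
\[
\|QZ\|_K\le CK^{-1/4},\qquad \sum_{k<K}\|Z_k-W_kZ_k\|\le C\sqrt K .
\]
\end{lemma}

\begin{proof}
Suppose the rows of $Y_k$ lie in $\cB$, as they do for $k=0$. By convexity, so do those of $W_kY_k$. The critic part $\omega$ of a row of $Y_{k+1}$ then satisfies
\[
(1+\beta\lambda_\phi)\|\omega\|\le\|(I-\beta A_{\theta_k,\phi})\omega\|\le R_\omega+\beta r_{\max}\le(1+\beta\lambda_\phi)R_\omega .
\]
The same computation applies to the reward part, which proves the first claim.

Both sequences are thus bounded, and both satisfy
\begin{equation}\label{eq:step}
\|Z_{k+1}-W_kZ_k\|\le C\alpha\qquad(k\ge1).
\end{equation}
For $X$, this holds because $\Pi$ is nonexpansive and fixes $W_kX_k$. Now $\|QW_kZ_k\|\le\nu\|QZ_k\|$ if $K_c$ divides $k$, and $QW_kZ_k=QZ_k$ otherwise. Any $t$ consecutive indices contain at least $\lfloor t/K_c\rfloor$ multiples of $K_c$. Iterating (\ref{eq:step}) therefore gives
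\[
\|QZ_k\|\le C\nu^{\lfloor(k-1)/K_c\rfloor}+C\alpha\sum_{t\ge0}\nu^{\lfloor t/K_c\rfloor}\le C\big(\nu^{k/K_c}+K_c\alpha\big).
\]
Hence $\|QZ\|_K^2\le C(K_c/K+K_c^2\alpha^2)\le C/\sqrt K$. Finally, $Z_k-W_kZ_k=(I-W_k)QZ_k$ vanishes unless $k=jK_c$. The sum in the lemma is thus at most $C\sum_{0\le j\le K/K_c}(\nu^j+K_c\alpha)\le C\sqrt K$.
\end{proof}

\subsection{Error of the shadow}

\begin{lemma}[shadowing]\label{lem:shadow}
We have $m\|D\|_K^2+\|U\|_K^2\le C/\sqrt K$.
\end{lemma}

\begin{proof}
Let $z_k=(\theta_k,X_k,Y_k,U_k)$. Put $\ell_0=1$ and $\ell_k=\alpha+\|X_k-W_kX_k\|+\|Y_k-W_kY_k\|$ for $k\ge1$. By (\ref{eq:alg}), (\ref{eq:U}), (\ref{eq:step}) and Lemma~\ref{lem:cons},
\begin{equation}\label{eq:length}
\alpha+\|z_{k+1}-z_k\|+\|W_kD_k-D_k\|\le C\ell_k,\qquad \sum_{k<K}\ell_k\le C\sqrt K .
\end{equation}
Since $\Pi$ is nonexpansive and fixes $Y_{k+1}$,
\[
\|D_{k+1}\|\le\big\|W_kD_k+\alpha\big(g(\xi_k,X_k)-G(\theta_k,Y_{k+1})\big)\big\| .
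\]
Square this inequality, add the squared norm of (\ref{eq:U}), and use $\|W_kD_k\|\le\|D_k\|$. In the terms of order $\alpha$, replace $W_kD_k$, $Y_{k+1}$, $X_{k+1}$ by $D_k$, $Y_k$, $X_k$. By (\ref{eq:length}), this costs at most $C\alpha\ell_k$, which also covers the terms of order $\alpha^2$. We obtain
\[
\|D_{k+1}\|^2+\|U_{k+1}\|^2\le\|D_k\|^2+\|U_k\|^2+2\alpha f(\xi_k,z_k)+C\alpha\ell_k,
\]
where
\[
f(\xi,z)=\big\langle X-Y,\;g(\xi,X)-G(\theta,Y)\big\rangle+\big\langle U,\;h(\xi,\theta,X)-H(\theta,X)-U\big\rangle .
\]
Summing over $k<K$ and dividing by $2\alpha$ gives $\sum_{k<K}f(\xi_k,z_k)\ge-C\sqrt K$.

The function $f$ is regular for bounded $X,Y,U$. Lemma~\ref{lem:avg} and (\ref{eq:length}) therefore give $\sum_{k<K}\EE\bar f(z_k)\ge-C\sqrt K$. On the other hand, by (\ref{eq:mono}),
\[
\bar f(z)=\big\langle X-Y,\;G(\theta,X)-G(\theta,Y)\big\rangle-\|U\|^2\le-m\|X-Y\|^2-\|U\|^2 .
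\]
Combine the last two bounds and divide by $K$.
\end{proof}

\subsection{Bias of the actor}

\begin{lemma}[bias]\label{lem:bias}
We have $\sqrt{\varepsilon_b}\le(2+\sqrt{|\cA|})\,C_\psi\sqrt{\varepsilon_{app}}+2\tau(1+\tau)\sqrt{\varepsilon_{sp}}$.
\end{lemma}

\begin{proof}
Under $\EE_\theta$, both $s$ and $s'$ have law $\mu_\theta$. Since $\pi_\theta(a|s)\le1$, the mean squared reward error is at most $|\cA|\varepsilon_{app}$. Hence
\[
\|H(\theta,x^*(\theta))-\EE_\theta[\delta_\theta\psi_\theta]\|\le C_\psi\EE_\theta|\hat\delta(\xi,x^*(\theta))-\delta_\theta(\xi)|\le(2+\sqrt{|\cA|})\,C_\psi\sqrt{\varepsilon_{app}} .
\]
Apply Assumption~\ref{as:4} termwise to the power series for $d_\theta$ and $V_\theta$. This gives $\|d_\theta-\mu_\theta\|_1\le(1-\gamma)\tau$ and $|V_\theta(s)-\EE_\theta[\bar r]/(1-\gamma)|\le\tau r_{\max}$. The second bound implies $|\delta_\theta|\le2(1+\tau)r_{\max}$. By (\ref{eq:pg}), we conclude that $\|\EE_\theta[\delta_\theta\psi_\theta]-\nabla F(\theta)\|\le2\tau(1+\tau)r_{\max}C_\psi(1-\gamma)$.
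\end{proof}

\section{Proof of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Recall that $e_k=\bar y_k-x^*(\vartheta_k)$ and $p_k=\nabla F(\vartheta_k)$. Since $X_k-\bone\bar y_k^T=D_k+QY_k$, Lemmas~\ref{lem:cons} and~\ref{lem:shadow} give
\begin{equation}\label{eq:close}
\|X-\bone\bar y^T\|_K+\|\theta-\vartheta\|_K\le CK^{-1/4}.
\end{equation}

\textbf{Error of critic.} Averaging the rows of (\ref{eq:Y}) gives $\bar y_{k+1}=\bar y_k+\alpha A_{\theta_k}(\bar y_{k+1}-x^*(\theta_k))$. Equivalently,
\[
(I-\alpha A_{\theta_k})e_{k+1}=e_k+\big[x^*(\vartheta_k)-x^*(\vartheta_{k+1})\big]+\alpha A_{\theta_k}\big[x^*(\vartheta_{k+1})-x^*(\theta_k)\big].
\]
By (\ref{eq:mono}) and $\vartheta_{k+1}-\theta_k=\alpha v_k-U_k$,
\[
(1+m\alpha)\|e_{k+1}\|\le\|e_k\|+\alpha L\|v_k\|+C\alpha(\alpha+\|U_k\|).
\]
Take $\|\cdot\|_K$ of both sides. Because $e_0=0$, the shifted sequence $(e_{k+1})$ has norm at least $\|e\|_K$. The triangle inequality and (\ref{eq:close}) then give
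\begin{equation}\label{eq:a}
m\|e\|_K\le L\|v\|_K+CK^{-1/4}.
\end{equation}

\textbf{Ascent of the objective.} Since $\nabla F$ is Lipschitz and $v_k$ is bounded, $F(\vartheta_{k+1})-F(\vartheta_k)\ge\alpha\langle p_k,v_k\rangle-C\alpha^2$. Summing and using $|F|\le r_{\max}$ gives $\frac1K\sum_{k<K}\langle p_k,v_k\rangle\le C/\sqrt K$. The identity $\|p_k\|^2+\|v_k\|^2=\|v_k-p_k\|^2+2\langle p_k,v_k\rangle$ now yields
\begin{equation}\label{eq:b}
\max\{\|p\|_K,\|v\|_K\}\le\|v-p\|_K+CK^{-1/4}.
\end{equation}

\textbf{Error of actor.} By (\ref{eq:close}) and the regularity of $H$, we have $\|v-H(\vartheta,\bar y)\|_K\le CK^{-1/4}$. The function $\hat\delta(\xi,\cdot)$ is $3$-Lipschitz, so $\|H(\vartheta_k,\bar y_k)-H(\vartheta_k,x^*(\vartheta_k))\|\le3C_\psi\|e_k\|$. By the definition of $\varepsilon_b$,
\begin{equation}\label{eq:c}
\|v-p\|_K\le3C_\psi\|e\|_K+\sqrt{\varepsilon_b}+CK^{-1/4}.
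\end{equation}

Insert (\ref{eq:b}) into (\ref{eq:a}), and the result into (\ref{eq:c}). As $3C_\psi L/m\le1/2$, we get $\|v-p\|_K\le2\sqrt{\varepsilon_b}+CK^{-1/4}$. Then (\ref{eq:b}) bounds $\|p\|_K$ and $\|v\|_K$, and (\ref{eq:a}) bounds $\|e\|_K$. Returning to the real iterates through (\ref{eq:close}), we obtain
\[
\|\nabla F(\theta)\|_K\le2\sqrt{\varepsilon_b}+CK^{-1/4},\qquad \|X-\bone x^*(\theta)^T\|_K\le\frac{2\sqrt NL}m\sqrt{\varepsilon_b}+CK^{-1/4}.
\]
Square both bounds. The summands are bounded, so shifting the range from $0\le k<K$ to $1\le k\le K$ costs at most $C/K$. This proves (\ref{eq:critic}) and (\ref{eq:actor}). The last claim is Lemma~\ref{lem:bias}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
It suffices to take $N=1$. Further agents can be given a single action and the same reward, and then all rows of $X_k$ remain equal.

\textbf{The instance.} Let $\cS=\cA$ consist of the eight pairs $(\sigma,w)$ with $\sigma\in\{\pm1\}$ and $w\in\{(\pm1,0),(0,\pm1)\}$. The next state is the chosen action. At $s=(\sigma,w)$, set $r(s,a)=\varphi(s,a)=\sigma$ and $\phi(s)=w$. For $\theta\in\RR$, let $n_\theta=(\cos\theta,\sin\theta)$, $n'_\theta=(-\sin\theta,\cos\theta)$ and
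\[
\pi_\theta\big((\sigma,w)\,\big|\,s\big)=\tfrac18\Big(1+\tfrac12\langle w,\;n_\theta+\sigma n'_\theta\rangle\Big).
\]
These probabilities are smooth, periodic and at least $(1-1/\sqrt2)/8$, so Assumption~\ref{as:3} holds. They do not depend on $s$. Hence the chain mixes in one step, and $s$ and $s'=a$ are independent under $\EE_\theta$. Summing over the eight states gives
\[
\EE_\theta[w]=\tfrac14n_\theta,\qquad \EE_\theta[\sigma w]=\tfrac14n'_\theta,\qquad \EE_\theta[ww^T]=\tfrac12I .
\]
Also $\EE_\theta[\psi_\theta]=0$ and $\EE_\theta[\phi(s')\psi_\theta]=\frac{d}{d\theta}\EE_\theta[w]=\frac14n'_\theta$. Therefore
\[
A_{\theta,\phi}=\tfrac\gamma{16}n_\theta n_\theta^T-\tfrac12I,\qquad A_{\theta,\varphi}=-1,\qquad \omega^*(\theta)=\tfrac12n'_\theta,\qquad H(\theta,x)=\tfrac\gamma4\langle\omega,n'_\theta\rangle .
\]
All five assumptions hold. Any valid $\lambda_\phi$ is at most $1/2$, so $R_\omega\ge2$.

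\textbf{The lag.} Put $q_k=\|\omega_k-\omega^*(\theta_k)\|$. The unprojected critic step has length at most $\beta(1+2R_\omega)$, and so does the correction made by the projection. For large $K$, the projection can act only if $\|\omega_k\|\ge3/2$, in which case $q_k\ge1$. The correction is thus always at most $\beta(1+2R_\omega)q_k$.

Consider the bounded quantity $\Phi_k=\langle\omega_k,n_{\theta_k}\rangle$, and let $z_k=(\theta_k,x_k)$. Since $\|z_{k+1}-z_k\|\le C\alpha$, a Taylor expansion gives
\begin{equation}\label{eq:Phi}
\Phi_{k+1}-\Phi_k\ge\alpha f(\xi_k,z_k)-\alpha c_1(1+2R_\omega)q_k-C\alpha^2,
\end{equation}
where
\[
f(\xi,z)=c_1\big[r(s,a)+(\gamma\phi(s')-\phi(s))^T\omega\big]\langle\phi(s),n_\theta\rangle+\langle\omega,n'_\theta\rangle\,h(\xi,\theta,x).
\]
We have $\|A_{\theta,\phi}\|_2\le\frac12$. Moreover, $|\langle\omega_k,n'_{\theta_k}\rangle-\frac12|\le q_k$, so $\langle\omega_k,n'_{\theta_k}\rangle^2\ge\frac14-q_k$. Hence
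\[
\bar f(z_k)=c_1\big\langle n_{\theta_k},A_{\theta_k,\phi}(\omega_k-\omega^*(\theta_k))\big\rangle+\tfrac\gamma4\langle\omega_k,n'_{\theta_k}\rangle^2\ge\tfrac\gamma{16}-\big(\tfrac{c_1}2+\tfrac14\big)q_k .
\]
Sum (\ref{eq:Phi}) over $k<K$, take expectations, apply Lemma~\ref{lem:avg}, and divide by $K\alpha$. The result is
\[
2(1+R_\omega)(1+c_1)\,\frac1K\sum_{k<K}\EE q_k\ge\frac\gamma{16}-\frac C{\sqrt K}.
\]
Jensen's inequality and a shift of the index by one complete the proof. \qed

\end{document}
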